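\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{ReLU Deep Neural Networks with Shared Weights\\ and the Hierarchical Basis Expansion of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard ReLU deep neural networks (DNNs) for $x^2$ and $xy$ repeat one block, and each repetition adds one level of the hierarchical basis expansion. We determine all smooth functions whose expansion can be generated in this way: in every dimension, they are the polynomials. First, we construct a block for each polynomial. We then prove a lower bound that holds for every architecture. If an analytic function is not a polynomial, then for infinitely many $L$, a ReLU DNN that reproduces its values on the mesh of size $2^{-L}$ with a fixed number $r$ of distinct real hidden weights has size $2^{\Omega(L/r)}$. The exponent is optimal up to an absolute factor. Finally, we show that the number of channels passed between the blocks is governed by the dimension of the spaces of partial derivatives of the polynomial. When the output weights are also shared, the smallest number of channels for $x^p$ is exactly $2p-2$.
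\end{abstract}

\section{Introduction}
Much of the approximation theory of deep neural networks (DNNs) with the activation function $\sigma(x)={\rm ReLU}(x)=\max\{0,x\}$ rests on one example. The $\ell$-fold composition $g_\ell$ of the tent function $g(x)=2\min\{x,1-x\}$ has $2^\ell$ linear pieces but needs only $O(\ell)$ neurons~\cite{Tel}. Yarotsky~\cite{Yar} combined these functions to approximate $x^2$ with an exponentially small error. Similar rates followed for products, polynomials and analytic functions~\cite{Yar,EW,DDFHP}.

He, Li and Xu~\cite{HLX} explained this example by the hierarchical basis method. If $\Pi_\ell$ denotes linear finite element interpolation on the uniform mesh of size $2^{-\ell}$, then
\begin{equation}\label{eq:square}
(\Pi_\ell-\Pi_{\ell-1})x^2=-4^{-\ell}g_\ell(x),\qquad x\in[0,1].
\end{equation}
Thus each application of the same block refines the interpolant by one level. They found a corresponding identity for $xy$ on a triangular mesh. They also proved that a $C^3$ function of the form $\sum_\ell\mu_\ell g_\ell$ is quadratic, whatever the coefficients $\mu_\ell$ are.

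Several works vary this construction. Huang and Zhang~\cite{HZ} replace $g$ by any scalar piecewise linear map, take geometric coefficients, and again obtain only quadratics among $C^3$ functions. Despr\'es and Ancellin~\cite{DA} obtain every univariate polynomial from a functional equation involving several scalar maps. In neither work are the partial sums required to be interpolants. Exact realizations of the iterates of a prescribed refinement operator, with fixed width and linear depth, are constructed in~\cite{Ref,BG,Gan}. These results leave a natural question open.
\begin{quote}
If the tent function is replaced by an arbitrary ReLU block with any number of channels, which smooth functions satisfy an identity like~\eqref{eq:square}, and how many channels do they need?
\end{quote}
The passage to several channels is substantial, since a repeated block with real weights can then simulate a Turing machine and read an unlimited amount of information from the digits of its weights~\cite{SS}.

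In this paper, we show that the answer on $[0,1]^d$ is the class of polynomials (Theorem~\ref{thm:main}). The main step, Theorem~\ref{thm:lower}, assumes nothing about the architecture. Let $u$ be analytic and not a polynomial. Consider a ReLU DNN of size $W$ that agrees with $u$ at the nodes of level $L$ and whose hidden parameters take $r$ distinct real values. These values may depend on $L$, and the output weights are unrestricted. We prove that
\[
(W+d+1)^{r+1}\ge 2^{L/25}\qquad\text{for infinitely many }L.
\]
Counting linear pieces gives only $W=\Omega(L)$, and for polynomials $W=O(L)$ is attained with a fixed $r$. The bound concerns exact reproduction, so it does not conflict with the approximation rates above. We also determine the number of channels for each polynomial up to a factor depending on $d$, and exactly for $x^p$ (Theorem~\ref{thm:dim}).

The closest earlier lower bound that we know is due to Krishnan and Mossel~\cite{KM}. They bound the dimension over $\mathbb Q$ of the values of a ReLU DNN on the Boolean cube, and apply this to values known to be linearly independent. For the nodal values of a general analytic function, no such information is available. We obtain a quantitative substitute from analyticity alone, using finite differences of high order with unusually small coefficients.

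Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:poly} constructs the blocks for polynomials, and Section~\ref{sec:ext} excludes all other smooth functions. Section~\ref{sec:dim} treats the number of channels, and Section~\ref{sec:end} contains some final comments.

\section{Preliminary results on ReLU DNNs and the hierarchical basis}\label{sec:pre}
In this section, we describe the networks and the meshes. A continuous piecewise linear (CPwL) map always has finitely many affine pieces. We use two standard facts. Every CPwL map $\R^m\to\R^{m'}$ is realized by a ReLU DNN~\cite{Aro}, and every CPwL map on a finite union of compact polytopes extends to a CPwL map on the whole space. Scalar operations act on vectors componentwise.

\subsection{ReLU DNNs with shared weights}
We allow arbitrary skip connections. A ReLU DNN is a list of neurons
\[
f_i(x)=\sigma\big(A_i(x,f_1(x),\dots,f_{i-1}(x))\big),\qquad x\in\R^d,
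\]
with affine maps $A_i$, together with an output that is an affine function of $x$ and all the $f_i$. The \emph{hidden parameters} are the nonzero weights and biases of the $A_i$.

Let $W\ge1$ and $r\ge0$ be integers. We say that the network has \emph{type $(W,r)$} if there are real numbers $\theta_0=1,\theta_1,\dots,\theta_r$ such that each hidden parameter has the form $(\alpha_e/\beta_e)\theta_{i(e)}$, with integers $\alpha_e\ne0$ and $\beta_e\ge1$, and
\[
\#\{\text{neurons}\}+\sum_e\log_2(|\alpha_e|+\beta_e)\le W.
\]
There is no condition on the output weights. If the hidden parameters take at most $r$ values, we may choose $\alpha_e=\beta_e=1$, and $W$ is the number of neurons plus the number of hidden parameters. The case $r=0$ covers hidden parameters stored in finite precision.

The next lemma is all that we need to know about such networks. It adds a bound on the coefficients to a dimension count of the kind used in~\cite{KM}.

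\begin{lemma}\label{lem:integer}
Let $f$ be a ReLU DNN of type $(W,r)$, let $L\ge0$, and put $D=(W+d+1)^{r+1}$. There is a vector $\xi\in\R^D$ such that, for every $x\in2^{-L}\Z^d\cap[0,1]^d$,
\[
f(x)=c(x)\cdot\xi\quad\text{for some }c(x)\in\Z^D\text{ with }\|c(x)\|_\infty\le2^{L+W}.
\]
\end{lemma}
\begin{proof}
At a fixed $x$, the value of a neuron is a sum over directed paths through active neurons. A path contributes the product of its parameters, multiplied by $1$ or by a coordinate of $x$. It uses each parameter at most once, and different paths use different sets of parameters.

Put $N_0=2^L\prod_e\beta_e$. It follows that $N_0f_i(x)$ is a polynomial in $\theta_1,\dots,\theta_r$ of degree at most $W$ with integer coefficients. The sum of their absolute values is at most $2^L\prod_e(|\alpha_e|+\beta_e)\le2^{L+W}$. The same holds for $N_0$ and $N_0x_j$. We take as entries of $\xi$ the products of one output coefficient and one such monomial, divided by $N_0$. There are at most $(W+d+1)(W+1)^r\le D$ of them.
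\end{proof}

\subsection{Generators of the hierarchical basis expansion}
The hyperplanes $t_i\in\Z$ and $t_i-t_j\in\Z$ cut $\R^d$ into the simplices of the Kuhn triangulation. For $d=2$, this is the mesh of~\cite{HLX} up to a reflection. The nodal basis function at the origin is $\phi(t)=H(1,t)$, where
\begin{equation}\label{eq:H}
H(c,t)=\sigma\big(c-\max\{0,t_1,\dots,t_d\}+\min\{0,t_1,\dots,t_d\}\big).
\end{equation}
It vanishes for $\|t\|_\infty\ge1$ and satisfies
\begin{equation}\label{eq:repro}
\sum_{k\in\Z^d}\phi(t-k)=1,\qquad\sum_{k\in\Z^d}k\,\phi(t-k)=t.
\end{equation}
Let $h_\ell=2^{-\ell}$, $\mathcal T_\ell=h_\ell\Z^d\cap[0,1]^d$ and $\phi_{\ell,k}(x)=\phi(2^\ell x-k)$. The interpolant of $u$ on $[0,1]^d$ is
\[
\Pi_\ell u=\sum_{h_\ell k\in\mathcal T_\ell}u(h_\ell k)\phi_{\ell,k}.
\]
The meshes are nested. If $e(k)\in\{0,1\}^d$ is the residue of $k$ modulo $2$, then
\begin{equation}\label{eq:surplus}
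(\Pi_\ell-\Pi_{\ell-1})u=\sum_{h_\ell k\in\mathcal T_\ell}\Big(u(h_\ell k)-\frac{u(h_\ell(k+e(k)))+u(h_\ell(k-e(k)))}2\Big)\phi_{\ell,k}.
\end{equation}

A \emph{generator with $m$ channels} for $u$ consists of CPwL maps $z_0:\R^d\to\R^m$, $F:\R^m\to\R^m$ and $G:\R^m\to\R^{m'}$, and of vectors $\mu_\ell\in\R^{m'}$, such that
\begin{equation}\label{eq:gen}
z_{\ell+1}=F\circ z_\ell,\qquad(\Pi_{\ell+1}-\Pi_\ell)u=\mu_\ell\cdot G(z_\ell)\quad\text{on }[0,1]^d,\qquad\ell\ge0.
\end{equation}
We call it \emph{stationary} if $\mu_\ell$ does not depend on $\ell$. The kinks of the hidden states $z_\ell$ need not lie on any mesh. Identity~\eqref{eq:square} is the case $m=1$, $z_0(x)=x$, $F=G=g$ and $\mu_\ell=-4^{-\ell-1}$.

\begin{lemma}\label{lem:unroll}
If $u$ has a generator, then there are integers $C$ and $r$ such that, for every $L\ge1$, a ReLU DNN of type $(CL,r)$ equals $\Pi_Lu$ on $[0,1]^d$.
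\end{lemma}
\begin{proof}
Fix networks for $\Pi_0u$, $z_0$, $F$ and $G$, and connect copies of them by means of $z=\sigma(z)-\sigma(-z)$. In the sum $\Pi_Lu=\Pi_0u+\sum_{\ell<L}\mu_\ell\cdot G(z_\ell)$, the vectors $\mu_\ell$ enter only the output layer.
\end{proof}

\section{ReLU DNN and hierarchical basis for polynomials}\label{sec:poly}
In this section, we construct a stationary generator for every polynomial. For a smooth function $u$, write
\[
J_{a,h}(t)=u(a+ht)-u(a)-h\nabla u(a)\cdot t,\qquad T_n(a)=\sum_{|\nu|=n}\frac{\partial^\nu u(a)}{\nu!}\,t^\nu.
\]
Now let $u$ be a polynomial, so that $J_{a,h}=\sum_{n\ge2}h^nT_n(a)$. The space $\mathcal J=\spn\{J_{a,h}:a\in\R^d,\ h\in\R\}$ is the direct sum of the spaces $\spn\{T_n(a):a\in\R^d\}$ for $n\ge2$. Hence its dimension is
\begin{equation}\label{eq:rho}
\rho(u)=\sum_{n\ge2}\dim\spn\{\partial^\nu u:|\nu|=n\}.
\end{equation}
This is a version of the partial derivative measure of Nisan and Wigderson~\cite{NW}.

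For $y\in\R^d$, let $R_y$ send a polynomial $P(t)$ to $P(y+t/2)$ with its constant and linear terms removed. Then $R_yJ_{a,h}=J_{a+hy,h/2}$, so $R_y$ is a linear map on $\mathcal J$. With the abbreviation $J^\ell_k=J_{h_\ell k,h_\ell}$, we have
\begin{equation}\label{eq:shift}
J^{\ell+1}_{k'}=R_{k'/2-k}J^\ell_k\qquad\text{for all }k,k'\in\Z^d.
\end{equation}
The coefficient of $\phi_{\ell,k}$ in~\eqref{eq:surplus} is $\lambda_{e(k)}(J^\ell_k)$, where $\lambda_e(P)=-\frac12(P(e)+P(-e))$.

Recursions such as~\eqref{eq:shift} are familiar from tensor representations of polynomials~\cite{Ose}. A ReLU DNN cannot store the Taylor polynomial of the current element, because it jumps from one element to the next. We store instead the products $\phi_{\ell,k}J^\ell_k$. For $A\subset\Z^d$, put
\[
Z^A_\ell=\sum_{k\in A}\phi_{\ell,k}J^\ell_k,\qquad\Phi^A_\ell=\sum_{k\in A}\phi_{\ell,k}.
\]
On $[0,1]^d$, only the nodes of $\mathcal T_\ell$ contribute to these sums.

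\subsection{An explicit block for $x^p$}
In one variable, the block is a short formula when no derivative changes sign.

\begin{theorem}\label{thm:xp}
Let $u$ be a univariate polynomial of degree $p\ge2$ such that none of $u'',\dots,u^{(p)}$ changes sign on $[0,1]$. Then $u$ has a stationary generator with $2p-2$ channels.
\end{theorem}
\begin{proof}
Identify $\mathcal J$ with $\R^{p-1}$ through the basis $\pm t^2,\dots,\pm t^p$, with signs chosen so that $J^\ell_k\ge0$ at all nodes. Let $Z^j_\ell$ be the sum associated with the class $j+3\Z$. We claim that
\begin{equation}\label{eq:block}
Z^{2j}_{\ell+1}=\sigma\big(R_0Z^j_\ell-|R_{-1}Z^{j+1}_\ell|-|R_1Z^{j+2}_\ell|\big)+2\min\big\{|R_{1/2}Z^{j+1}_\ell|,|R_{-1/2}Z^{j+2}_\ell|\big\}.
\end{equation}
Let $2^\ell x=k+s$, where $0\le k<2^\ell$ and $0\le s\le1$. Then $Z^k_\ell=(1-s)J^\ell_k$, $Z^{k+1}_\ell=sJ^\ell_{k+1}$ and $Z^{k+2}_\ell=0$. By~\eqref{eq:shift}, the right side of~\eqref{eq:block} for $j=k$, $k+1$ and $k+2$ is, respectively,
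\[
\sigma(1-2s)J^{\ell+1}_{2k},\qquad\sigma(2s-1)J^{\ell+1}_{2k+2},\qquad2\min\{s,1-s\}J^{\ell+1}_{2k+1}.
\]
The scalar factors are the three basis functions of level $\ell+1$ on this element, and $2(k+2)\equiv2k+1$ modulo $3$. This proves~\eqref{eq:block}.

The minimum in~\eqref{eq:block} vanishes unless $j\equiv k+2$. Therefore $(\Pi_{\ell+1}-\Pi_\ell)u$ is obtained by summing the second term over $j=0,1,2$ and applying $\lambda_1$. Finally, take $z_\ell=(Z^1_\ell-Z^0_\ell,\,Z^2_\ell-Z^0_\ell)$. The three vectors $Z^j_\ell$ are nonnegative and one of them is zero. They are thus recovered from $z_\ell$ by a fixed CPwL map, since $Z^0_\ell=\max\{0,Z^0_\ell-Z^1_\ell,Z^0_\ell-Z^2_\ell\}$.
\end{proof}

For $u=x^3$, this gives four channels, with $R_y(c_2,c_3)=((c_2+3yc_3)/4,\ c_3/8)$ and $\lambda_1(c_2,c_3)=-c_2$.

\subsection{Arbitrary polynomials in $d$ variables}
In general, we add channels that record the position of $2^\ell x$ on a torus. The use of a closed polygon for this purpose comes from the work on refinement iterates; see~\cite{BG}.

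\begin{theorem}\label{thm:poly}
Every polynomial $u$ in $d$ variables has a stationary generator with $(d+1)\rho(u)+2d$ channels.
\end{theorem}
\begin{proof}
Fix a basis of $\mathcal J$ and a bound $K$ for the absolute values of the coordinates of all $J^\ell_k$ with $h_\ell k\in\mathcal T_\ell$. For $c\ge0$, write $\clip(z,c)=\max\{-c,\min\{z,c\}\}$.

Put $q=4(d+1)$. Let $\gamma:\R/q\Z\to\R^2$ be a CPwL embedding, and let $\omega(t)=(\gamma(t_1),\dots,\gamma(t_d))$. By the extension property, every CPwL function on $\R^d/q\Z^d$ is a CPwL function of $\omega(t)$. This applies in particular to $\omega(2t)$.

For $j=0,\dots,d$, let $A_j$ be the set of $k\in\Z^d$ with $k_1+\dots+k_d\equiv j$ modulo $d+1$. Each simplex has exactly one vertex in each $A_j$. We define
\[
z_\ell(x)=\big(\omega(t),Z^{A_0}_\ell(x),\dots,Z^{A_d}_\ell(x)\big),\qquad t=2^\ell x.
\]
Call a quantity \emph{available} if, on $[0,1]^d$, it is a CPwL function of $z_\ell$ that does not depend on $\ell$.

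Let $A\subset A_j$ be a residue class modulo $q\Z^d$. Then $\Phi^A_\ell$ is available by periodicity. So is
\[
Z^A_\ell=\clip(Z^{A_j}_\ell,K\Phi^A_\ell).
\]
Indeed, at most one $k\in A_j$ has $\phi_{\ell,k}(x)>0$. If it belongs to $A$, the clipping has no effect. Otherwise both sides vanish.

Next, let $B=b+2q\Z^d$. The function $\Phi^B_{\ell+1}$ has period $q$ in each $t_i$, so it is available. The points of $E=\{k\in\Z^d:\|k-b/2\|_\infty<2\}$ are distinct modulo $q\Z^d$. Fix a coordinate $i$ of $\mathcal J$ and form the available quantities
\[
w_k=\big[R_{b/2-k}Z^{k+q\Z^d}_\ell\big]_i+K\Phi^{k+q\Z^d}_\ell,\qquad k\in E.
\]
We claim that
\begin{equation}\label{eq:update}
\big[Z^B_{\ell+1}\big]_i=\clip\Big(H\Big(\sum_{k\in E}w_k,\ \sum_{k\in E}(2k-b)w_k\Big)-K\Phi^B_{\ell+1},\ K\Phi^B_{\ell+1}\Big).
\end{equation}
Both sides vanish if $\Phi^B_{\ell+1}(x)=0$. Otherwise $\phi_{\ell+1,k'}(x)>0$ for exactly one $k'=b+2qn\in B$. Then $\|t-k'/2\|_\infty<1/2$, so every node of level $\ell$ that contributes at $x$ has its index in $E+qn$. By~\eqref{eq:shift},
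\[
w_k=c\,\phi(t-qn-k),\qquad c=[J^{\ell+1}_{k'}]_i+K\ge0.
\]
By~\eqref{eq:repro}, the two arguments of $H$ are $c$ and $c(2t-k')$. Since $H$ is positively homogeneous, its value is $c\,\phi_{\ell+1,k'}(x)$. This gives~\eqref{eq:update}.

Each $Z^{A_j}_{\ell+1}$ is a sum of vectors $Z^B_{\ell+1}$, so $z_{\ell+1}$ is available. By~\eqref{eq:surplus}, so is $(\Pi_{\ell+1}-\Pi_\ell)u=\sum_B\lambda_{e(b)}(Z^B_{\ell+1})$. This defines $F$ and $G$.
\end{proof}

\section{Can the construction be extended beyond polynomials?}\label{sec:ext}
In this section, we first prove the lower bound for analytic functions and arbitrary architectures. We then show that a smooth function with a generator is analytic, which completes the classification.

\subsection{An exponential lower bound for analytic functions}
By Lemma~\ref{lem:integer}, any $D+1$ integer combinations of nodal values satisfy an integer relation with controlled coefficients. This is impossible if each combination is far smaller than the preceding one. Finite differences of increasing order are natural candidates, but the usual difference of order $n$ has coefficients of total size $2^n$, which is too large for the argument. We use instead the products that Atkinson~\cite{Atk} introduced for a problem of Erd\H os and Szekeres.

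Let $s_1,s_2,\dots$ be the sequence $1;\ 1,2;\ 1,2,3;\ \dots$, so that $s_j\le\sqrt{2j}$. With $Sf(t)=f(t+h)$, put $\Delta_j=\prod_{i=1}^j(S^{s_i}-1)$. Then
\begin{equation}\label{eq:mean}
\Delta_jf(t)=\int_0^{s_1h}\!\!\cdots\int_0^{s_jh}f^{(j)}(t+t_1+\dots+t_j)\,dt_j\cdots dt_1.
\end{equation}

\begin{lemma}\label{lem:diff}
If $n$ is large and $j\le n$, the absolute values of the coefficients of $\Delta_j$ sum to at most $n^{\sqrt n}$.
\end{lemma}
\begin{proof}
Let $q\le\sqrt{2n}$ be the largest integer with $q(q+1)/2\le j$. The product of the first $q(q+1)/2$ factors is $\prod_{0\le i<k\le q}(S^{k-i}-1)$. Up to a power of $S$, this is the Vandermonde determinant $\det(S^{ik})_{0\le i,k\le q}$, which has $(q+1)!$ terms. At most $q$ factors remain. The sum is therefore at most $2^q(q+1)!\le(2q+2)^q\le n^{\sqrt n}$.
\end{proof}

To compare differences of consecutive orders, we need an inequality of Markov type.

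\begin{lemma}\label{lem:markov}
Let $I$ be a closed interval of length $\delta$, let $s\ge1$, and let $f\in C^s(I)$ satisfy $0<c\le|f^{(s)}|\le2c$. Then $\|f'\|\le26s^3\delta^{-1}\|f\|$ in the maximum norm on $I$.
\end{lemma}
\begin{proof}
The divided difference of $f$ at the $s+1$ Chebyshev extremal points of $I$ is at least $c/s!$ and at most $\frac12(4/\delta)^s\|f\|$ in absolute value. Hence $\|f\|\ge2c(\delta/4)^s/s!$.

Let $P'$ interpolate $f'$ at $s-1$ Chebyshev zeros, with $P'=0$ if $s=1$, and let $P$ agree with $f$ at an endpoint. Then
\[
\|f'-P'\|\le\frac{4c(\delta/4)^{s-1}}{(s-1)!}\le\frac{8s}\delta\|f\|,\qquad\text{and so}\qquad\|P\|\le(1+8s)\|f\|.
\]
Markov's inequality $\|P'\|\le2s^2\delta^{-1}\|P\|$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ladder}
Let $u$ be real analytic on $(0,1)^d$ and not a polynomial. For infinitely many $n$, with $L=\lceil6\log_2n\rceil$, there are nonzero numbers $y_0,\dots,y_n$ such that
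\[
|y_{j+1}|\le|y_j|/n,\qquad0\le j<n,
\]
and each $y_j$ is an integer combination of values of $u$ on $\mathcal T_L$ whose coefficients have absolute sum at most $n^{d\sqrt n}$.
\end{lemma}
\begin{proof}
Let $\sum_\nu c_\nu(x-x^0)^\nu$ be the Taylor series of $u$ at the center $x^0$ of the cube. Choose $\eta\in(0,1/2)$ such that it converges absolutely to $u$ for $\|x-x^0\|_\infty\le\eta$. The numbers $|c_\nu|\eta^{|\nu|}$ tend to zero, and infinitely many are nonzero. By maximizing over tails, we find infinitely many $\nu$ with $c_\nu\ne0$ and
\[
|c_{\nu+\alpha}|\,\eta^{|\alpha|}\le|c_\nu|\qquad\text{for all }\alpha\in\mathbb N_0^d.
\]
Take such a $\nu$ with $n=\max_i\nu_i$ large, and suppose without loss of generality that $n=\nu_1$. Put $\delta=\eta/(10d(n+1))$. On the box $x^0+[0,\delta]^d$,
\begin{equation}\label{eq:flat}
\Big|\frac{\partial^\nu u}{\nu!\,c_\nu}-1\Big|\le\sum_{\alpha\ne0}\binom{\nu+\alpha}{\alpha}\Big(\frac\delta\eta\Big)^{|\alpha|}=\Big(1-\frac\delta\eta\Big)^{-|\nu|-d}-1\le\frac19.
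\end{equation}

Let $h=2^{-L}\le n^{-6}$. For $j\le n$, the stencil of $\Delta_j$ has length at most $2n^{-9/2}$. Apply $\Delta_{\nu_i}$ to $u$ in the variable $x_i$ at the point $x_i=1/2$, for $i=2,\dots,d$. The result is a function $v$ of $x_1$, which we consider on $I=[1/2,1/2+\delta]$. By~\eqref{eq:mean} and~\eqref{eq:flat}, $v^{(n)}$ has no zero on $I$ and varies there by a factor of at most $2$. Lemma~\ref{lem:markov} gives
\[
0<\|v^{(j+1)}\|\le\kappa\|v^{(j)}\|\quad(0\le j<n),\qquad\kappa=26n^3/\delta=O(n^4).
\]
Hence, for each $j\le n$, there is a subinterval of $I$ of length $1/(2\kappa)$ on which $|v^{(j)}|\ge\frac12\|v^{(j)}\|$. For large $n$, it contains the whole stencil of $\Delta_j$ based at some point $t_j\in h\Z$. Put $y_j=\Delta_jv(t_j)$. By~\eqref{eq:mean},
\[
\tfrac12\,s_1\cdots s_j\,h^j\|v^{(j)}\|\le|y_j|\le s_1\cdots s_j\,h^j\|v^{(j)}\|.
\]
Thus $y_j\ne0$ and $|y_{j+1}/y_j|\le2s_{j+1}h\kappa=O(n^{-3/2})$. The bound on the coefficients follows from Lemma~\ref{lem:diff}, applied in each variable.
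\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $u:[0,1]^d\to\R$ be real analytic and not a polynomial on $(0,1)^d$. There are infinitely many $L$ such that every ReLU DNN of any type $(W,r)$ that agrees with $u$ on $\mathcal T_L$ satisfies
\[
(W+d+1)^{r+1}\ge2^{L/25}.
\]
\end{theorem}
\begin{proof}
Take a large $n$, and $L,y_0,\dots,y_n$ as in Lemma~\ref{lem:ladder}. Suppose that a network violates the bound. Then
\begin{equation}\label{eq:small}
W\le D=(W+d+1)^{r+1}\le2n^{6/25}.
\end{equation}
By Lemma~\ref{lem:integer}, $y_j=c_j\cdot\xi$ for vectors $c_j\in\Z^D$ with
\[
\|c_j\|_\infty\le2^{L+W}n^{d\sqrt n}\le A:=n^{(d+1)\sqrt n}.
\]
Let $s=\lfloor n/D\rfloor$. By Cramer's rule, the $D+1$ vectors $c_0,c_s,\dots,c_{Ds}$ satisfy a nontrivial relation $\sum_ib_ic_{is}=0$ with integers $|b_i|\le(DA)^D$. Hence $\sum_ib_iy_{is}=0$. If $i$ is the first index with $b_i\ne0$, then
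\[
0<|y_{is}|\le\sum_{k>i}|b_k|\,|y_{ks}|\le D(DA)^Dn^{-s}|y_{is}|.
\]
Taking logarithms gives $s=O(D\sqrt n)$, with a constant depending only on $d$. Therefore $D\ge c\,n^{1/4}$ for some $c=c(d)>0$. This contradicts~\eqref{eq:small} for large $n$.
\end{proof}

Together with Theorem~\ref{thm:poly} and Lemma~\ref{lem:unroll}, this gives a dichotomy for analytic functions. The interpolants of a polynomial have networks of type $(O(L),r)$ for a fixed $r$. Those of any other analytic function do not have networks of type $(2^{o(L)},r)$ for any fixed $r$. In particular, it does not help to run a block polynomially many times per level, or to choose new weights for the block for each $L$.

\subsection{Smooth functions with a generator}
To pass from analytic to smooth functions, we look at $M$ consecutive levels at one point. For $v:[0,1]^d\to\R$ and $\tau\in[0,1]^d$, define
\[
\Lambda_\tau v=\big((\Pi_{j+1}-\Pi_j)v(\tau)\big)_{0\le j<M}\in\R^M.
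\]
When $d=1$, we write $\Lambda'_\tau$ for the derivative in $\tau$. Let $\mathcal P_p$ be the span of the monomials of degrees $2,\dots,p$.

\begin{lemma}\label{lem:window}
For each $p\ge2$, there are $M$ and $\tau\in(0,1)^d$ such that $\Lambda_\tau$ is injective on $\mathcal P_p$. If $d=1$, we can also arrange that $\tau$ is irrational and $(v,w)\mapsto\Lambda_\tau v+\Lambda'_\tau w$ is injective on $\mathcal P_p\times\mathcal P_p$.
\end{lemma}
\begin{proof}
Choose $\tau$ so that the sequence $2^j\tau$ is dense in $\R^d/\Z^d$, as holds for almost every $\tau$. The kernels decrease with $M$, so it suffices to show that their intersection is zero.

Suppose that $v\in\mathcal P_p$ is nonzero and lies in every kernel. Then $\Pi_jv(\tau)=v(\tau)$ for all $j$. Write $v(\tau+t)=\sum_nP_n(t)$ with $P_n$ homogeneous of degree $n$. By~\eqref{eq:repro},
\[
0=\Pi_jv(\tau)-v(\tau)=\sum_{n\ge2}2^{-jn}B_n(2^j\tau),\qquad B_n(s)=\sum_k\phi(s-k)P_n(k-s).
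\]
Let $n\ge2$ be the first index with $P_n\ne0$. Then $B_n(2^j\tau)\to0$. Since $B_n$ is continuous and periodic, it vanishes identically. On each simplex, however, $B_n$ is a polynomial. By~\eqref{eq:repro} and Euler's identity, its part of degree $n$ is $P_n(-s)+s\cdot(\nabla P_n)(-s)=(1-n)P_n(-s)\ne0$. This is a contradiction.

Now let $d=1$, and suppose that $(v,w)$ lies in every kernel. Then $\Pi_jv(\tau)+(\Pi_jw)'(\tau)=v(\tau)+w'(\tau)$ for all $j$. Let $a_n$ and $b_n$ be the Taylor coefficients of $v$ and $w$ at $\tau$. If $s$ is the fractional part of $2^j\tau$, this identity reads
\[
\sum_{n\ge1}2^{-jn}\Big[a_n\big((1-s)(-s)^n+s(1-s)^n\big)+b_{n+1}\big((1-s)^{n+1}-(-s)^{n+1}\big)\Big]=0.
\]
By density again, each bracket vanishes identically in $s$. Setting $s=0$ gives $b_{n+1}=0$ for $n\ge1$. It follows that $a_n=0$ for $n\ge2$. Thus $v$ and $w$ are affine, and hence zero.
\end{proof}

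Suppose now that $u$ has a generator with $m$ channels. Call $(a,h)$ a \emph{dyadic pair} of level $\ell$ if $h=h_\ell$, $a\in\mathcal T_\ell$ and $a+[0,h]^d\subset[0,1]^d$. For such a pair, scaling and~\eqref{eq:gen} give
\[
\Lambda_\tau J_{a,h}=\big(\mu_{\ell+j}\cdot G(F^{\circ j}(z))\big)_{0\le j<M},\qquad z=z_\ell(a+h\tau)\in\R^m.
\]
The map $z\mapsto(G(F^{\circ j}(z)))_{j<M}$ has a finite number $Q$ of affine pieces. Hence there are affine subspaces $V^\ell_1,\dots,V^\ell_Q\subset\R^M$ of dimension at most $m$ such that
\begin{equation}\label{eq:cover}
\Lambda_\tau J_{a,h}\in V^\ell_1\cup\dots\cup V^\ell_Q
\end{equation}
for all $\tau\in[0,1]^d$ and all dyadic pairs of level $\ell$. The number $Q$ does not depend on $\ell$. For a stationary generator, neither do the subspaces.

\begin{theorem}\label{thm:main}
For $u\in C^\infty([0,1]^d)$, the following statements are equivalent:
\begin{enumerate}
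\item $u$ has a generator;
\item $u$ has a stationary generator;
\item $u$ is a polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:poly}, we only have to show that the first statement implies the third. By Lemma~\ref{lem:unroll} and Theorem~\ref{thm:lower}, it is enough to prove that $u$ is analytic.

Let the generator have $m$ channels, and apply Lemma~\ref{lem:window} with $p=m+3$. Let $E_h:\R^M\to\mathcal P_p$ be a fixed left inverse of $\Lambda_\tau$ followed by the substitution $t\mapsto t/h$. Taylor's formula gives, uniformly over dyadic pairs,
\[
E_h\Lambda_\tau J_{a,h}=T_2(a)+\dots+T_p(a)+O(h).
\]
By~\eqref{eq:cover}, at each level the left side lies in a union of $Q$ linear subspaces of $\mathcal P_p$ of dimension $m+1$. Along a subsequence of levels, these converge to subspaces $U_1,\dots,U_Q$ of the same dimension. Every point of the cube is a limit of corners $a$ along this subsequence. Thus
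\[
T_2(a)+\dots+T_p(a)\in U_1\cup\dots\cup U_Q\qquad\text{for all }a\in[0,1]^d.
\]
On each $U_i$, the $m+2$ coefficients of $t_1^2,\dots,t_1^p$ satisfy a nontrivial linear relation. So there are nonzero polynomials $P_1,\dots,P_Q$ such that the zero sets of the functions $P_i(\partial_1)u$ cover the cube. These sets are closed, so the union of their interiors is dense. It follows that $(P_1\cdots P_Q)(\partial_1)u=0$ everywhere.

The same argument applies to each variable. Hence $u$ lies in a tensor product of solution spaces of linear differential equations with constant coefficients, and it is analytic.
\end{proof}

\subsection{Sharpness of the lower bound}
Three univariate examples show the limits of Theorem~\ref{thm:lower}. Write $x\in\mathcal T_L$ as $\sum_{n=0}^Lb_n2^{-n}$ with $b_n\in\{0,1\}$, and put $x_n=\sum_{i>n}b_i2^{-i}$, so that $x_{-1}=x$. The digits are computed by a network of type $(O(L^2),0)$, since
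\[
b_n=\sigma\big(2^L(x_{n-1}-2^{-n})+1\big)-\sigma\big(2^L(x_{n-1}-2^{-n})\big).
\]
Also, $bv=\sigma(v+b-1)$ for $b\in\{0,1\}$ and $v\in[0,1]$. Thus $v$ can be multiplied exactly by any $x_n$ with $O(L)$ further neurons.

First, the dependence on $r$ is correct. Let $u(x)=e^{-x}$, fix $r\ge1$, and divide the digits into at most $r$ groups of at most $\lceil(L+1)/r\rceil$ consecutive digits. Within a group, all the factors $\exp(-2^{-n})$ are powers of the last one, with exponents of sum $O(2^{L/r})$. We multiply by each power along a chain of neurons and let $b_n$ select the result. This reproduces $u$ on $\mathcal T_L$ with type $(O(r2^{L/r}+L^2),r)$.

Second, analyticity cannot be replaced by smoothness. The Fabius function~\cite{Fab} is smooth and nowhere analytic. It satisfies $u(0)=0$, $u(x)+u(1-x)=1$, and $u'(x)=2u(2x)$ on $[0,1/2]$. These relations give $u'(1/2+y)+u'(y)=2$. By differentiation and induction on $n\ge1$, we obtain the known fact that $P_n(y)=u(2^{-n}+y)+u(y)$ is a polynomial of degree $n$ on $[0,2^{-n}]$. Therefore
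\[
u(x)=b_0+\sum_{n=1}^L(-1)^{b_1+\dots+b_{n-1}}b_nP_n(x_n),\qquad x\in\mathcal T_L.
\]
With the coefficients of the $P_n$ in the output layer, this is a network of type $(L^{O(1)},0)$.

Third, the bound need not hold at every large level. Let $L_1=1$ and $L_{j+1}=2^{L_j}+1$. Let $u=\sum_j\varepsilon_j\prod_{a\in\mathcal T_{L_j}}(x-a)$, with $\varepsilon_j>0$ so small that $u$ is entire. For $L=L_{j+1}$, the function $u$ agrees on $\mathcal T_L$ with a polynomial of degree exactly $L$. Hence $u$ is not a polynomial, but at these levels it is reproduced with type $(L^{O(1)},0)$.

\section{The smallest number of channels}\label{sec:dim}
In this section, we show that the constructions of Section~\ref{sec:poly} are close to optimal. For a polynomial $u$, let $m(u)$ be the smallest number of channels of a stationary generator.

\begin{theorem}\label{thm:dim}
Let $u$ be a polynomial of degree $p\ge2$ in $d$ variables. Then
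\[
\rho(u)\le m(u)\le(d+1)\rho(u)+2d.
\]
If $d=1$, then $2p-2\le m(u)\le2p$ and $m(x^p)=2p-2$. Moreover, for $d=1$, every generator of $u$, stationary or not, has at least $2p-3$ channels.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:xp} and~\ref{thm:poly}, since $\rho(u)=p-1$ for $d=1$. For the lower bounds, consider a generator with $m$ channels. Take $M$ and $\tau$ from Lemma~\ref{lem:window}, and let $\Sigma$ be a simplex of level $M$ that contains $\tau$.

For a dyadic pair of level $\ell$, the map $\tau'\mapsto\Lambda_{\tau'}J_{a,h}$ is affine on $\Sigma$. A convex set covered by finitely many affine subspaces lies in one of them. Thus~\eqref{eq:cover} gives an index $i$ with
\begin{equation}\label{eq:one}
\Lambda_{\tau'}J_{a,h}\in V^\ell_i\qquad\text{for all }\tau'\in\Sigma.
\end{equation}

Suppose that the generator is stationary, so that $V^\ell_i=V_i$. For each $i$, condition~\eqref{eq:one} defines an algebraic set of pairs $(a,h)\in\R^{d+1}$. No nonzero polynomial vanishes on all dyadic pairs, so one of these $Q$ sets is the whole space. The corresponding $V_i$ contains the origin, as we see by taking $h=0$. It therefore contains $\Lambda_{\tau'}\mathcal J$ for all $\tau'\in\Sigma$. Lemma~\ref{lem:window} gives $m\ge\dim\mathcal J=\rho(u)$. If $d=1$, then $\mathcal J=\mathcal P_p$ and $V_i$ also contains $\Lambda'_\tau\mathcal J$. Hence $m\ge2p-2$.

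Finally, let $d=1$ and let the generator be arbitrary. At a level with $2^\ell\ge Qp$, at least $p-1$ dyadic pairs share the index $i$ in~\eqref{eq:one}. Their polynomials $J_{a,h}$ span $\mathcal P_p$, because $p-1$ distinct translates of $u''$ are linearly independent. The linear span of $V^\ell_i$ thus contains $\Lambda_\tau\mathcal P_p+\Lambda'_\tau\mathcal P_p$, and so $m+1\ge2p-2$.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:dim}, a smooth univariate function that has a generator with one or two channels is a polynomial of degree at most two. For smooth functions, this extends the rigidity theorem of~\cite{HLX} from the tent function to every such block, still with arbitrary coefficients $\mu_\ell$. In several variables, $\rho(x_1x_2\cdots x_d)=2^d-d-1$. The composition structure found in~\cite{HLX} for $xy$ therefore extends to products of any length, but a stationary generator needs exponentially many channels.

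\section{Concluding remarks}\label{sec:end}
Repeating one ReLU block generates the hierarchical basis expansion of every polynomial and of no other smooth function. The restriction to quadratics for the tent function reflects the number of channels, and in one variable each further degree costs about two channels. The restriction to polynomials has an arithmetic cause. For analytic functions, it persists for all networks of subexponential size with a bounded number of distinct hidden weights.

Some questions remain. We have not optimized the constant $1/25$ in Theorem~\ref{thm:lower}. We do not know whether $m(u)=2p-2$ for univariate polynomials whose derivatives change sign. Finally, we do not know whether a smooth function other than a polynomial can be reproduced on every $\mathcal T_L$ by networks of type $(O(L),r)$ with a fixed $r$. Theorem~\ref{thm:main} excludes this for generators, while the Fabius function shows that polynomial size is possible.

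\end{document}
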